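\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools, amsthm, amssymb, bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Id}{Id}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Hyperbolic crosses are hard to discretize]{Hyperbolic Crosses Are Hard to Discretize:\\ $L_2$~Marcinkiewicz--Zygmund Inequalities on Lower Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    Consider the $m$-dimensional space of polynomials on a hyperbolic cross of large radius $R$, in a fixed number $d\ge2$ of variables.
    We show that the smallest distortion $\varepsilon_n$ in a weighted $L_2$ Marcinkiewicz--Zygmund inequality with $n$ points satisfies
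    \begin{equation*}
        \varepsilon_n^2\asymp\frac mn\cdot\frac{\log(R^2/n)}{\log R}
        \quad\text{for}\quad m\le n\le \frac{R^2}{\log R}.
    \end{equation*}
    For every lower set of indices and every distortion $0\le\varepsilon\le1/2$, we determine the required number of points up to a factor $(\log m)^{d-1}$.
    Both results hold for trigonometric polynomials and for algebraic polynomials with the uniform or the Chebyshev measure.
    In the trigonometric case we prove three further results.
    For fixed $\varepsilon$ and $R\to\infty$, a hyperbolic cross needs at least $(1-o(1))m(1-\varepsilon^2)/\varepsilon^2$ points, which is the bound known for maximal equiangular tight frames.
    For $d=3$ it has an exact discretization of the optimal size $O(R^2)$.
    Finally, with arbitrary points and positive weights, the best $L_2$ rate of hyperinterpolation for mixed smoothness $s>1/2$ is $n^{-s(2s+1)/(4s+1)}$, up to logarithmic factors.
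\end{abstract}

\subjclass[2020]{Primary 41A17; Secondary 41A63, 42B05, 65D32}
\keywords{Marcinkiewicz--Zygmund inequality, hyperbolic cross, lower set, spectral sparsification, lattice rule, hyperinterpolation}

\maketitle

\section{Introduction}

Multivariate least-squares methods commonly use polynomials whose indices form a hyperbolic cross or, more generally, a lower set, see e.g., \cite{DTU18,CM18}.
Their stability and cost depend on how accurately the samples reproduce the $L_2$ norm.
We ask how many points a given accuracy requires on these particular spaces.

We fix $d\ge2$ and treat two settings together.
\begin{enumerate}
    \item[(T)] $\Omega=\mathbb R^d/\mathbb Z^d$ carries the Lebesgue measure $\nu$, and $\varphi_k(x)=\mathrm e^{2\pi\mathrm i k\cdot x}$ for $k\in\mathbb I=\mathbb Z^d$.
    \item[(A)] $\Omega=[-1,1]^d$ carries a product probability measure $\nu$ whose factors have densities bounded by a multiple of $(1-t^2)^{-1/2}$, and $\varphi_k(x)=\prod_jT_{k_j}(x_j)$ for $k\in\mathbb I=\mathbb N_0^d$, where the $T_i$ are the Chebyshev polynomials.
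\end{enumerate}
Setting (A) includes the uniform and the Chebyshev measure.
A finite non-empty set $Q\subset\mathbb I$ is a \emph{lower set} if it contains the box $B_k=\{l\in\mathbb I:|l_j|\le|k_j|\text{ for all }j\}$ for each $k\in Q$.
We write $\mathcal P(Q)=\Span\{\varphi_k:k\in Q\}$.
The main example is the \emph{hyperbolic cross}
\begin{equation*}
    \Gamma_R=\{k\in\mathbb I:v(k)\le R\},
    \qquad v(k)=\prod_{j}(1+|k_j|),
\end{equation*}
which has $|\Gamma_R|\asymp R(\log 2R)^{d-1}$ elements for $R\ge1$.

The \emph{Marcinkiewicz--Zygmund (MZ) inequality} with points $x_i\in\Omega$, weights $w_i>0$, and distortion $\varepsilon$ reads
\begin{equation}
    (1-\varepsilon)\|f\|_{L_2}^{2}
    \le \sum_{i=1}^{n} w_i |f(x_i)|^2
    \le (1+\varepsilon)\|f\|_{L_2}^{2}
    \quad\text{for all }f\in \mathcal P(Q).
    \tag{MZ}\label{eq:mz}
\end{equation}
Let $\mathcal N(Q,\varepsilon)$ be the least number of points for which \eqref{eq:mz} is possible, and let $\varepsilon_n(Q)\le1$ be the infimum of the distortions that are possible with at most $n$ points.

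For $m=|Q|$, frame subsampling \cite{BSS12,BSU23} gives
\begin{equation}\label{eq:bss}
    \mathcal N(Q,\varepsilon)\le\lceil4m/\varepsilon^2\rceil ,
\end{equation}
and $m^2$ points suffice for $\varepsilon=0$.
Bartel \cite{Bartel26} recently proved that $\min\{m^2,m/\varepsilon^2\}$ is the right order in the worst case over all $m$-dimensional spaces.
His hard spaces live on finite sets and come from complete graphs and equiangular tight frames (ETFs).
This leaves open whether polynomial spaces are hard.
There the points range over a continuum, and for a box $O(m)$ points already give $\varepsilon=0$.

The results we know for trigonometric hyperbolic crosses concern special points or exact formulas; see \cite{DKT26} for a survey of the area.
Sparse grids are ill-conditioned \cite{KK11}.
Exact discretization by a rank-1 lattice needs at least a multiple of $R^2$ points \cite{KKP12} and is possible with $O(R^2(\log R)^{d-2})$ points \cite{Kaemmerer13}.
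Our main result shows that no choice of points and weights improves the order in \eqref{eq:bss} until $n$ is nearly $R^2$.

\begin{theorem}\label{thm:cross}
    In settings \textup{(T)} and \textup{(A)} there is $c>0$ with the following property.
    Let $R\ge3$ be an integer, $m=|\Gamma_R|$, and $m\le n\le cR^2$.
    Then
    \begin{equation}\label{eq:cross}
        \frac mn\cdot\frac{\log(R^2/n)}{\log R}
        \lesssim\varepsilon_n(\Gamma_R)^2
        \lesssim\frac mn\cdot\frac{\log(R^2/n)+(d-2)\log\log R}{\log R}.
    \end{equation}
    The two bounds have the same order if $d=2$ or $n\le R^2/\log R$.
    Moreover, for each $\delta>0$, with constants that also depend on $\delta$,
    \begin{equation}\label{eq:worstcase}
        \mathcal N(\Gamma_R,\varepsilon)\asymp\frac m{\varepsilon^2}
        \quad\text{for}\quad m^{-1/2+\delta}\le\varepsilon\le\frac12 .
    \end{equation}
\end{theorem}

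The constants in Theorem~\ref{thm:cross} depend on $d$.
For trigonometric polynomials and moderate oversampling this dependence disappears in the limit.
Let $\bm M$ be the discrete Gram matrix of an orthonormal basis, so that \eqref{eq:mz} means $\|\bm M-\Id\|\le\varepsilon$.

\begin{theorem}\label{thm:constant}
    In setting \textup{(T)}, let $R\to\infty$, $m=|\Gamma_R|$, and $n\le R^{1+o(1)}$.
    The minimum over at most $n$ points and positive weights of sum one satisfies
    \begin{equation}\label{eq:hs}
        \min\|\bm M-\Id\|_{\HS}^2=(1+o(1))\frac{m^2}{n}.
    \end{equation}
    Consequently, for fixed $0<\varepsilon<1$,
    \begin{equation}\label{eq:limit}
        \frac{1-\varepsilon^2}{\varepsilon^2}
        \le\liminf_{R\to\infty}\frac{\mathcal N(\Gamma_R,\varepsilon)}{|\Gamma_R|}
        \le\limsup_{R\to\infty}\frac{\mathcal N(\Gamma_R,\varepsilon)}{|\Gamma_R|}
        \le\frac4{\varepsilon^2}.
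    \end{equation}
\end{theorem}

Independent uniform points attain \eqref{eq:hs} in expectation.
In this range and in the Hilbert--Schmidt norm, no design beats them even by a constant factor.
The left-hand side of \eqref{eq:limit} is the limit of the bound obtained in \cite{Bartel26} from maximal ETFs.

For a general lower set, the answer is governed by pairs of boxes.
Let $k\vee l$ and $k\wedge l$ have the entries $\max\{|k_j|,|l_j|\}$ and $\min\{|k_j|,|l_j|\}$, and put
\begin{equation*}
    \Phi(Q,\varepsilon)\coloneqq\max_{k,l\in Q}\,\min\Big\{v(k\vee l),\frac{v(k)}{\varepsilon^2}\Big\},
\end{equation*}
where the second entry is infinite for $\varepsilon=0$.

\begin{theorem}\label{thm:lowersets}
    In settings \textup{(T)} and \textup{(A)}, every lower set $Q$ and every $0\le\varepsilon\le1/2$ satisfy
    \begin{equation*}
        \Phi(Q,\varepsilon)\lesssim\mathcal N(Q,\varepsilon)\lesssim\Phi(Q,\varepsilon)\,(\log2|Q|)^{d-1}.
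    \end{equation*}
\end{theorem}

Boxes attain the lower bound, and hyperbolic crosses attain the upper bound at $\varepsilon=1/2$.
For the ANOVA set of all $k$ with $\|k\|_\infty\le R$ and at most $p$ nonzero entries, $\Phi\asymp\min\{R^{\min\{2p,d\}},R^p/\varepsilon^2\}$.
If $2p\le d$, these spaces therefore have the worst-case order $\min\{m^2,m/\varepsilon^2\}$ for all $0\le\varepsilon\le1/2$.

The proof of the lower bounds uses a trace inequality, as does \cite{Bartel26}, but applies it outside the given space.
Products of functions from $\mathcal P(B_k)$ and $\mathcal P(B_l)$ span all polynomials on $B_{k\vee l}$, a box that may be far larger than $Q$.
If it has many more than $n$ elements, its Gram matrix has low rank, which forces large cubature errors.
These errors then appear in the Gram matrix on $Q$.
The same product structure is behind the bound $R^2$ in \cite{KKP12}, and sums of univariate functions on a finite grid give lower bounds for $L_p$, $p>2$, in \cite[Example~4.2]{DKM26}.
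For the upper bounds we integrate most products exactly and sparsify only the remaining part of the Gram matrix.

For $\varepsilon=0$, counting the equations to be solved gives $\mathcal N(\Gamma_R,0)\lesssim R^2(\log R)^{d-2}$.
In three variables an arithmetic construction removes the logarithm.

\begin{theorem}\label{thm:exact}
    In setting \textup{(T)} with $d=3$ we have $\mathcal N(\Gamma_R,0)\asymp R^2$.
    The upper bound is attained by an explicit lattice with equal weights.
\end{theorem}

We do not determine the sharp order of $\varepsilon_n(\Gamma_R)$ for $d\ge3$ throughout the remaining window $R^2/\log R\le n\lesssim R^2(\log R)^{d-2}$.
In particular, the power of the logarithm in $\mathcal N(\Gamma_R,0)$ remains open for $d\ge4$.

Small distortion is what allows one to skip the solution of the normal equations.
Replacing $\bm M$ by the identity gives hyperinterpolation \cite{Sloan95}, which is the first step of the Landweber iteration.
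For periodic functions of mixed smoothness $s>1/2$, we show that the best worst-case $L_2$ error after $r$ steps, over all index sets, points, and positive weights, is
\begin{equation*}
    n^{-s(2s+r)/(4s+r)}
\end{equation*}
up to logarithmic factors.
The exponent lies strictly between the value $s/2$ for rank-1 lattices \cite{BKUV17} and the value $s$ for the fully solved least-squares problem \cite{DKU23}.
For $r=1$ it was found by Cai, Goda, and Kazashi \cite{CGK24} in an upper bound for the root mean square error of a randomized lattice algorithm, without a matching lower bound.
We show that deterministic points achieve it and that no randomized cubature rule with positive weights of sum one improves it for a fixed index set.

Section~\ref{sec:rank} contains the rank argument and the lower bounds.
Section~\ref{sec:upper} treats sparsification under linear constraints and completes the proofs of Theorems~\ref{thm:cross} and~\ref{thm:lowersets}.
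Theorems~\ref{thm:constant} and~\ref{thm:exact} are proved in Sections~\ref{sec:constant} and~\ref{sec:exact}.
The application to function approximation is in Section~\ref{sec:approx}.

\subsection*{Notation.}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $A\preceq B$ if $B-A$ is positive semidefinite.
Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$ and on the density bound in (A).
We also apply $v$ to subvectors, and we use
\begin{equation*}
    |B_k|\asymp v(k),\qquad
    v(k\vee l)\,v(k\wedge l)=v(k)\,v(l),\qquad
    v(k-l)\le v(k)\,v(l).
\end{equation*}

\section{Matrix formulation and the rank obstruction}\label{sec:rank}

\subsection{The error functional}

We identify points and weights with the measure $\mu=\sum_iw_i\delta_{x_i}$, write $\mu(f)=\int f\,\mathrm d\mu$, and put $\Delta=\mu-\nu$.
Let $\eta_k=\varphi_k$ in setting (T), and let $\eta_k$ be the tensor product orthonormal polynomials of $\nu$ in setting (A).
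For a lower set $Q$, the functions $\eta_k$, $k\in Q$, are an orthonormal basis of $\mathcal P(Q)$, and
\begin{equation*}
    \bm M-\Id=\big[\Delta(\eta_l\overline{\eta_k})\big]_{k,l\in Q}.
\end{equation*}
Thus \eqref{eq:mz} says that $|\Delta(f\overline g)|\le\varepsilon\|f\|_{L_2}\|g\|_{L_2}$ for all $f,g\in\mathcal P(Q)$.
In both settings, the assumption on $\nu$ gives
\begin{equation}\label{eq:bessel}
    \Big\|\sum_kc_k\varphi_k\Big\|_{L_2}^2\lesssim\sum_k|c_k|^2 .
\end{equation}
Hence \eqref{eq:mz} implies
\begin{equation}\label{eq:rows}
    \sum_{l\in Q}|\Delta(\varphi_k\overline{\varphi_l})|^2\lesssim\varepsilon^2
    \quad\text{for each }k\in Q.
\end{equation}
For $\varepsilon\le1/2$ it also implies $\mu(1)\ge1/2$.

\subsection{Cubature errors on large boxes}

For $b\in\mathbb N_0^d$ we define
\begin{equation*}
    \mathcal E(b)\coloneqq\sum_{\lambda\in B_b}|\Delta(\varphi_\lambda)|^2 .
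\end{equation*}
In setting (T), the next lemma is a form of the classical Cassels--Montgomery inequality, cf.~\cite{Montgomery94}.

\begin{lemma}\label{lem:rank}
    There is a constant $C_0\ge1$ such that every positive measure $\mu$ with at most $n$ atoms and $\mu(1)\ge1/2$ satisfies
    \begin{equation*}
        \mathcal E(b)\gtrsim\frac{v(b)}n
        \quad\text{whenever}\quad v(b)\ge C_0n .
    \end{equation*}
\end{lemma}

\begin{proof}
    Let $B=B_{\lfloor b/2\rfloor}$, so that $|B|\asymp v(b)$.
    Let $\bm G_\mu$ and $\bm G_\nu$ be the Gram matrices of $(\varphi_k)_{k\in B}$ with respect to $\mu$ and $\nu$.
    We have $\sum_{k\in B}|\varphi_k(x)|^2\gtrsim|B|$ for all $x$.
    In setting (A) this follows from $T_i^2+T_{2i}^2\ge1/4$, a consequence of $T_{2i}=2T_i^2-1$.
    Since $\bm G_\mu$ has rank at most $n$,
    \begin{equation*}
        \|\bm G_\mu\|_{\HS}^2\ge\frac{(\trace\bm G_\mu)^2}{n}\gtrsim\frac{|B|^2}n .
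    \end{equation*}
    By \eqref{eq:bessel}, $\|\bm G_\nu\|_{\HS}^2\lesssim|B|$.
    For large $C_0$ we conclude that $\|\bm G_\mu-\bm G_\nu\|_{\HS}^2\gtrsim|B|^2/n$.

    For $k,l\in B$, the product $\varphi_k\overline{\varphi_l}$ equals $\varphi_{k-l}$ in setting (T).
    In setting (A) it is the average of the $2^d$ functions $\varphi_\lambda$ with $\lambda_j=|k_j\pm l_j|$.
    All these indices lie in $B_b$, and each of them arises from $O(|B|)$ pairs.
    Therefore $\|\bm G_\mu-\bm G_\nu\|_{\HS}^2\lesssim|B|\,\mathcal E(b)$, and the assertion follows.
\end{proof}

The second lemma shows that each of these errors appears many times in the block of the Gram matrix that belongs to two boxes.

\begin{lemma}\label{lem:products}
    For all $k,l\in\mathbb I$ and every linear functional $\Delta$ on the polynomials,
    \begin{equation*}
        \sum_{k'\in B_k}\sum_{l'\in B_l}|\Delta(\varphi_{k'}\overline{\varphi_{l'}})|^2
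        \gtrsim v(k\wedge l)\,\mathcal E\big(\lfloor(k\vee l)/2\rfloor\big).
    \end{equation*}
    This also holds for $d=1$.
\end{lemma}

\begin{proof}
    First let $d=1$ and, by symmetry, $0\le l\le k$.
    For $|\lambda|\le k/2$ and $0\le i\le l/6$ we use
    \begin{equation*}
        \varphi_\lambda=\varphi_{\lambda+i}\overline{\varphi_i}
        \qquad\text{or}\qquad
        T_\lambda=T_{\lambda+i}T_i-T_{\lambda+3i}T_i+T_{\lambda+2i}T_{2i},
    \end{equation*}
    according to the setting.
    All products have their indices in $B_k\times B_l$, and each pair of indices is used at most three times as $\lambda$ and $i$ vary.
    We apply $\Delta$, take squared moduli, and sum over $\lambda$ and the at least $(l+1)/6$ values of $i$.
    This proves the case $d=1$.
    The general case follows by applying it to one variable after the other.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}[Lower sets]\label{prop:lowersets}
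    Let $Q$ be a lower set.
    If $n$ points satisfy \eqref{eq:mz} with $0\le\varepsilon\le1/2$, then $n\gtrsim\Phi(Q,\varepsilon)$.
\end{proposition}

\begin{proof}
    Let $k,l\in Q$ and $b=\lfloor(k\vee l)/2\rfloor$.
    If $v(b)<C_0n$, then $n\gtrsim v(k\vee l)$.
    Otherwise we sum \eqref{eq:rows} over the rows in $B_l$ and apply Lemmas~\ref{lem:products} and~\ref{lem:rank}.
    This gives
    \begin{equation*}
        \varepsilon^2v(l)\gtrsim v(k\wedge l)\,\mathcal E(b)\gtrsim\frac{v(k\wedge l)\,v(k\vee l)}n=\frac{v(k)\,v(l)}n ,
    \end{equation*}
    that is, $n\gtrsim v(k)/\varepsilon^2$.
\end{proof}

For the hyperbolic cross we pair one coordinate axis with many boxes at once.

\begin{proposition}[Hyperbolic crosses]\label{prop:cross}
    For sufficiently small $c>0$, the lower bound in \eqref{eq:cross} holds for $m\le n\le cR^2$.
\end{proposition}

\begin{proof}
    Let at most $n$ points satisfy \eqref{eq:mz} on $\Gamma_R$.
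    The claimed bound is $O(1)$, so we may assume $\varepsilon\le1/2$.
    We sum \eqref{eq:rows} over the rows $k=(k_1,0,\dots,0)$ with $|k_1|\le R-1$.
    We write the column index as $l=(l_1,l')$.
    For fixed $l'$ with $v(l')\le R$, the first entry ranges over $|l_1|\le\lfloor R/v(l')\rfloor-1$.
    Lemma~\ref{lem:products} in the first variable gives
    \begin{equation}\label{eq:weighted}
        R\varepsilon^2\gtrsim\sum_{v(l')\le R}\frac R{v(l')}\sum_{|\lambda_1|\le(R-1)/2}|\Delta(\varphi_{(\lambda_1,l')})|^2 .
    \end{equation}
    For $\sigma=(\sigma_2,\dots,\sigma_d)\in\mathbb N_0^{d-1}$ let $|\sigma|=\sum_j\sigma_j$ and
    \begin{equation*}
        b_\sigma=\big(\lfloor(R-1)/2\rfloor,\,2^{\sigma_2}-1,\dots,2^{\sigma_d}-1\big),
        \qquad v(b_\sigma)\ge 2^{|\sigma|}R/2 .
    \end{equation*}
    For fixed $l'$, the sum of $2^{-|\sigma|}$ over all $\sigma$ with $2^{\sigma_j}\ge1+|l_j|$ for $j\ge2$ is at most $2^{d-1}/v(l')$.
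    Hence \eqref{eq:weighted} and Lemma~\ref{lem:rank} yield
    \begin{equation*}
        \varepsilon^2\gtrsim\sum_{2^{|\sigma|}\le R}2^{-|\sigma|}\mathcal E(b_\sigma)
        \gtrsim\frac Rn\,\#\Big\{\sigma:\frac{2C_0n}R\le2^{|\sigma|}\le R\Big\}.
    \end{equation*}
    Since $R\le n\le cR^2$, the number of admissible values of $|\sigma|$ is $\gtrsim\log(R^2/n)$.
    Each value in the upper half of this range is taken by $\gtrsim(\log R)^{d-2}$ vectors $\sigma$.
    It remains to use $R(\log R)^{d-2}\asymp m/\log R$.
\end{proof}

\section{Sparsification under linear constraints}\label{sec:upper}

\subsection{A partial coloring lemma}

We need points that integrate a prescribed space exactly and keep a Gram matrix close to its mean.
Sparsification by partial coloring is due to Reis and Rothvoss \cite{RR20}.
Proofs by potential functions were given by Pesenti and Vladu \cite{PV23} and, with linear constraints, by Lau, Wang, and Zhou \cite{LWZ25}.
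In Section~\ref{sec:approx} we need a bound in terms of a trace instead of a dimension.
We therefore include a proof, which combines these ideas with a weighted version of the barrier of \cite{BSS12}, in the spirit of \cite{CDKU26}.

\begin{lemma}\label{lem:coloring}
    Let $p\ge32$ and let $A_1,\dots,A_p$ be positive semidefinite matrices whose sum $J$ satisfies $J\preceq2\Id$ and $\trace J=\tau>0$.
    Let $V\subseteq\mathbb R^p$ be a subspace of codimension at most $p/16$.
    Then there is $\chi\in V\cap[-1,1]^p$ with at least $p/4$ entries equal to $-1$ and
    \begin{equation*}
        \Big\|\sum_{i=1}^p\chi_iA_i\Big\|\le67\sqrt{\tau/p}.
    \end{equation*}
\end{lemma}

\begin{proof}
    After restricting to its range, we may assume that $J$ is positive definite.
    Put $A(\chi)=\sum_i\chi_iA_i$ and $\theta=\sqrt{\tau p}$.
    The function
    \begin{equation*}
        \Psi(u,\chi)=\sum_\pm\trace(JS_\pm),
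        \qquad S_\pm=\big(u\Id\mp A(\chi)\big)^{-1},
    \end{equation*}
    decreases from $\infty$ to $0$ on $u>\|A(\chi)\|$, with derivative $-\omega$, where $\omega=\sum_\pm\trace(S_\pm JS_\pm)>0$.
    Thus $\Psi(u,\chi)=\theta$ defines a smooth function $u(\chi)$, and $u(0)=2\tau/\theta$.
    Let $\chi$ minimize
    \begin{equation}\label{eq:objective}
        u(\chi)-65\,\theta p^{-2}\|\chi\|_2^2
    \end{equation}
    over $V\cap[-1,1]^p$.
    Comparison with the origin gives
    \begin{equation*}
        \|A(\chi)\|\le u(\chi)\le2\tau/\theta+65\theta/p=67\sqrt{\tau/p}.
    \end{equation*}

    Suppose that more than $p/2$ entries of $\chi$ lie in $(-1,1)$.
    At the point $(u(\chi),\chi)$, the nonnegative numbers
    \begin{equation*}
        \alpha_i=\sum_\pm\trace(S_\pm A_i),
        \qquad
        \beta_i=\sum_\pm\trace(S_\pm JS_\pm A_i)
    \end{equation*}
    satisfy $\sum_i\alpha_i=\theta$ and $\sum_i\beta_i\le2\omega$.
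    Hence the set $I$ of all $i$ with $|\chi_i|<1$ and $\alpha_i\le4\theta/p$ has at least $p/4$ elements.
    On $\mathbb R^I$ consider the positive semidefinite quadratic form
    \begin{equation*}
        q(y)=\sum_\pm\trace\big(S_\pm JS_\pm A(y)S_\pm A(y)\big).
    \end{equation*}
    Since $A_iS_\pm A_i\preceq\trace(S_\pm A_i)A_i$, its trace is at most $\sum_{i\in I}\alpha_i\beta_i\le8\theta\omega/p$.
    The vectors $y\in\mathbb R^I\cap V$ orthogonal to $\nabla_\chi\Psi$ form a space of dimension at least $p/8$.
    It contains a unit vector $y$ with $q(y)\le64\theta\omega/p^2$.
    Implicit differentiation along the line $\chi+ty$ gives, at $t=0$,
    \begin{equation*}
        u'=0\quad\text{and}\quad u''=2q(y)/\omega\le128\,\theta p^{-2}.
    \end{equation*}
    So \eqref{eq:objective} has a negative second derivative along a line that is feasible for small $|t|$.
    This contradicts minimality.

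    Thus at least $p/2$ entries of $\chi$ have modulus one, and $\chi$ or $-\chi$ has the stated properties.
\end{proof}

\begin{proposition}\label{prop:constrained}
    Let $(a_k)$ be a finite or countable orthogonal family of continuous functions with $\|a_k\|_{L_2}\le1$ and $\tau=\sum_k\|a_k\|_{L_2}^2<\infty$.
    Let $W$ be a space of continuous functions and let $n\ge\max\{1,\tau,\dim W\}$ be a real number.
    Then there is a probability measure $\mu$ with at most $Cn$ atoms, where $C$ is an absolute constant, such that
    \begin{equation*}
        \Delta=0\text{ on }W
        \qquad\text{and}\qquad
        \big\|[\Delta(a_l\overline{a_k})]_{k,l}\big\|\le\sqrt{\tau/n}.
    \end{equation*}
\end{proposition}

\begin{proof}
    For $\tau=0$ this is Carath\'eodory's theorem.
    Let $\tau>0$, let the family be finite, and let $\bm a(x)$ be the column vector with entries $\overline{a_k(x)}$.
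    By Carath\'eodory's theorem, some finitely supported probability measure agrees with $\nu$ on $W$ and on all products $a_l\overline{a_k}$.

    As long as the current measure has $p>Cn$ atoms, we apply Lemma~\ref{lem:coloring} to $A_i=w_i\bm a(x_i)\bm a(x_i)^\ast$.
    The subspace $V$ is defined by $\sum_i\chi_iw_ig(x_i)=0$ for all $g\in W\cup\{1,\|\bm a\|_2^2\}$, and its codimension is at most $2n+2\le p/16$.
    We then replace $w_i$ by $(1+\chi_i)w_i$.
    This removes at least a quarter of the atoms.
    It preserves the total mass, the integrals on $W$, and the trace $\tau$ of the Gram matrix.
    The changes of the Gram matrix in all steps add up to at most
    \begin{equation*}
        67\sqrt{\frac{\tau}{Cn}}\,\sum_{i\ge0}\Big(\frac34\Big)^{i/2}\le\sqrt{\frac\tau n}\le1
    \end{equation*}
    if $C$ is large.
    In particular, the hypothesis $J\preceq2\Id$ holds at every step.

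    For an infinite family we apply this to the finite initial segments and pass to a weakly convergent subsequence.
    Since $\Omega$ is compact, the limit is a probability measure with at most $Cn$ atoms.
    It satisfies the bound for every finite section of the matrix.
\end{proof}

\subsection{Upper bounds}

In both proofs below we choose $Q_0\subseteq Q$ and a space $W$ that contains $\eta_l\overline{\eta_k}$ for all $k\in Q\setminus Q_0$ and $l\in Q$.
We then apply Proposition~\ref{prop:constrained} to the family $(\eta_k)_{k\in Q_0}$.
The Hermitian matrix $\bm M-\Id$ vanishes outside $Q_0\times Q_0$.
Therefore, if $n\ge\max\{1,|Q_0|,\dim W\}$, then
\begin{equation}\label{eq:principle}
    Cn\text{ points suffice for \eqref{eq:mz} with distortion }\sqrt{|Q_0|/n}.
\end{equation}
In both settings we have $\eta_l\overline{\eta_k}\in\mathcal P(B_{2(k\vee l)})$.

\begin{proof}[Proof of Theorem~\ref{thm:lowersets}]
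    The lower bound is Proposition~\ref{prop:lowersets}.
    Write $\Phi=\Phi(Q,\varepsilon)$, so that $1\le\Phi\le|Q|^2$, and let $Q_0=\{k\in Q:v(k)\le\varepsilon^2\Phi\}$.
    If $k\in Q\setminus Q_0$, the definition of $\Phi$ forces $v(k\vee l)\le\Phi$ for all $l\in Q$.
    We may thus take $W=\mathcal P(\Gamma_{2^d\Phi})$.
    A suitable $n\asymp\Phi(\log2\Phi)^{d-1}$ satisfies $\dim W\le n$ and $|Q_0|\le\varepsilon^2n$, and \eqref{eq:principle} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
    The lower bound is Proposition~\ref{prop:cross}.
    We may assume $c\le1/2$.
    Put
    \begin{equation*}
        D=\frac{R^2(\log R)^{d-2}}n\ge2,
        \qquad
        Q_0=\Big\{k\in\Gamma_R:\min_j(1+|k_j|)\le D\Big\}.
    \end{equation*}
    Summing over the value of a small entry gives
    \begin{equation*}
        |Q_0|\lesssim\sum_{1\le i\le D}\frac Ri(\log R)^{d-2}\lesssim m\,\frac{\log D}{\log R}.
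    \end{equation*}

    Let $k\in\Gamma_R\setminus Q_0$, $l\in\Gamma_R$, $\lambda\in B_{2(k\vee l)}$, and $u=\{j:|k_j|\ge|l_j|\}$.
    If $u$ or its complement $u^c$ is empty, then $\lambda\in\Gamma_{2^dR}$.
    Otherwise the subvectors of $\lambda$ satisfy
    \begin{equation*}
        v(\lambda_u)\le2^dv(k_u)\le2^dR/D
        \quad\text{and}\quad
        v(\lambda_{u^c})\le2^dv(l_{u^c})\le2^dR .
    \end{equation*}
    For fixed $u$ there are $O\big((R/D)(\log R)^{|u|-1}\cdot R(\log R)^{d-|u|-1}\big)=O(n)$ such $\lambda$.
    So we can choose $W$ with $\dim W\lesssim m+n\lesssim n$.
    By \eqref{eq:principle} there is a constant $C_1\ge1$ such that at most $C_1n$ points give a squared distortion $O\big(m\log D/(n\log R)\big)$.

    If $n\ge C_1m$, we apply this with $n/C_1$ in place of $n$ and obtain the upper bound in \eqref{eq:cross}.
    If $m\le n<C_1m$, the right-hand side of \eqref{eq:cross} is bounded below by a positive constant, and $\varepsilon_n\le1$ suffices.

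    The upper bound in \eqref{eq:worstcase} is \eqref{eq:bss}.
    It shows that $n=\mathcal N(\Gamma_R,\varepsilon)$ satisfies $m\le n\le R^{2-\delta}\le cR^2$ for large $R$.
    Then \eqref{eq:cross} gives $\varepsilon^2\gtrsim\delta m/n$.
    For bounded $R$ the quantity $m/\varepsilon^2\le m^2$ is bounded as well.
\end{proof}

\section{The sharp trace-variance constant}\label{sec:constant}

From now on we work in setting (T).
Let $\mu$ be a probability measure with at most $n$ atoms and let $Q=\Gamma_R$.
Then
\begin{equation}\label{eq:representation}
    \|\bm M-\Id\|_{\HS}^2=\sum_{\lambda\ne0}\varrho(\lambda)|\mu(\varphi_\lambda)|^2,
    \qquad
    \varrho(\lambda)=\#\{(k,l)\in\Gamma_R^2:k-l=\lambda\}.
\end{equation}
The function $\varrho$ is even in each variable and nonincreasing in each $|\lambda_j|$, because the sections of $\Gamma_R$ parallel to an axis are centered intervals.
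For $q\in\mathbb N^d$, the Gram matrix on $\prod_j\{1,\dots,q_j\}$ has trace $\prod_jq_j$ and rank at most $n$.
This gives
\begin{equation}\label{eq:fejer}
    \sum_{\lambda\in\mathbb Z^d}|\mu(\varphi_\lambda)|^2\prod_{j=1}^d\Big(1-\frac{|\lambda_j|}{q_j}\Big)_+\ge\frac1n\prod_{j=1}^dq_j .
\end{equation}
We show that a positive combination of these Fej\'er weights lies below $(1+o(1))\varrho$ and carries nearly all of its mass $m^2$.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
    Independent uniform points with equal weights give $\mathbb E\|\bm M-\Id\|_{\HS}^2=m(m-1)/n$.
    This is the upper bound in \eqref{eq:hs}.
    For the lower bound we put $L=\log R$.

    \emph{Step 1: Cells.}
    Let $\Sigma=\{\xi\in(0,1)^d:\sum_j\xi_j=1\}$, with the Lebesgue measure obtained by omitting any one coordinate.
    Then $|\Sigma|=1/(d-1)!$ and $m=(1+o(1))2^dRL^{d-1}|\Sigma|$.
    Up to a null set, $\Sigma\times\Sigma$ is the disjoint union of the open sets
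    \begin{equation*}
        U_u=\{(\xi,\xi'):\xi_j>\xi'_j\text{ for }j\in u,\ \xi_j<\xi'_j\text{ for }j\notin u\},
    \end{equation*}
    where $u$ runs through the non-empty proper subsets of $\{1,\dots,d\}$.
    For each $u$ we fix $a\in u$ and $b\notin u$ and use $(\xi_j)_{j\ne b}$, $(\xi'_j)_{j\ne a}$ as coordinates on $U_u$.
    A \emph{cell} is a compact box $Z=\prod_{j\ne b}I_j\times\prod_{j\ne a}I'_j\subset U_u$ of positive volume.

    Given $\theta>0$, we fix finitely many disjoint cells of total volume at least $(1-\theta)|\Sigma|^2$.
    To a cell $Z$ we attach the set $P_Z$ of pairs $(k,l)$ with $R/L\le v(k),v(l)\le R$ and
    \begin{equation*}
        \log_R(1+|k_j|)\in I_j\quad(j\ne b),
        \qquad
        \log_R(1+|l_j|)\in I'_j\quad(j\ne a).
    \end{equation*}
    For such a pair, the vector of all $2d$ logarithms has distance $o(1)$ from $Z\subset\Sigma\times\Sigma$.
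    Hence the sets $P_Z$ are disjoint for large $R$.

    \emph{Step 2: Counting differences.}
    Fix a cell.
    Let $[\alpha_j,\beta_j]$ be $I_j$ for $j\in u$ and $I'_j$ for $j\notin u$.
    This is the range of $\max\{\xi_j,\xi'_j\}$ on $Z$.
    At a corner of $Z$ all these maxima equal $\alpha_j$, and therefore $\sum_j\alpha_j>1$.
    For a small fixed $\zeta>0$ we put
    \begin{gather*}
        D_Z=\{\lambda\in\mathbb Z^d:R^{\alpha_j+\zeta}\le|\lambda_j|\le R^{\beta_j-\zeta}\text{ for all }j\},\\
        \kappa_Z=\frac{4R^2(2L)^{d-2}|Z|}{\prod_j(\beta_j-\alpha_j)}.
    \end{gather*}
    We claim that, uniformly in $\lambda\in D_Z$,
    \begin{equation}\label{eq:count}
        \#\{(k,l)\in P_Z:k-l=\lambda\}\ge(1-o(1))\frac{\kappa_Z}{\prod_j|\lambda_j|}.
    \end{equation}

    Indeed, such a pair is determined by its small entries, namely $k_j$ for $j\notin u$ and $l_j$ for $j\in u$.
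    We choose the $d-2$ small entries other than $k_b$ and $l_a$ freely in their ranges.
    Let $X$ be the product of $|\lambda_j|$, $j\in u$, and of $|k_j|$, $j\notin u\cup\{b\}$.
    Let $Y$ be the product of $|\lambda_j|$, $j\notin u$, and of $|l_j|$, $j\in u\setminus\{a\}$.
    Both $R/X$ and $R/Y$ are at least a fixed positive power of $R$.
    We now choose $k_b$ and $l_a$ such that $|k_b|X/R$ and $|l_a|Y/R$ lie in $[2/L,1-1/L]$.
    As $Z$ is a compact subset of $U_u$, each small entry is smaller than the corresponding $|\lambda_j|$ by a fixed power of $R$.
    The remaining entries thus have modulus $(1+o(1/L))|\lambda_j|$, and $(k,l)\in P_Z$ for large $R$.
    There are $(1-o(1))4R^2/(XY)$ choices of $(k_b,l_a)$.
    Summing $1/|t|$ over a free entry $t$ with interval $I$ gives the factor $(1+o(1))2L|I|$.
    This proves \eqref{eq:count}.

    \emph{Step 3: Fej\'er weights.}
    Define $F_Z(\lambda)=\kappa_Z\prod_jf_j(\lambda_j)$, where
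    \begin{equation*}
        f_j(t)=\sum_{R^{\alpha_j+2\zeta}\le q\le R^{\beta_j-\zeta}}\frac2{q^2}\Big(1-\frac{|t|}q\Big)_+ .
    \end{equation*}
    We have $f_j\lesssim R^{-\alpha_j-2\zeta}$ everywhere.
    Comparison with the integral over $q\ge|t|$ gives $f_j(t)\le(1+o(1))/|t|$ as $|t|\to\infty$.
    On $D_Z$, the function $F_Z$ is therefore at most $1+o(1)$ times the left-hand side of \eqref{eq:count}.

    If $\lambda\notin D_Z$ and $F_Z(\lambda)>0$, then $|\lambda_j|<R^{\alpha_j+\zeta}$ for some $j$.
    The vector with entries $\lambda^\ast_j=\max\{|\lambda_j|,\lceil R^{\alpha_j+\zeta}\rceil\}$ lies in $D_Z$, and
    \begin{equation*}
        F_Z(\lambda)\lesssim R^{-\zeta}\frac{\kappa_Z}{\prod_j\lambda_j^\ast}\lesssim R^{-\zeta}\varrho(\lambda^\ast)\le R^{-\zeta}\varrho(\lambda).
    \end{equation*}
    Since the finitely many sets $P_Z$ are disjoint, we obtain $\sum_ZF_Z\le(1+o(1))\varrho$ uniformly on $\mathbb Z^d$.

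    \emph{Step 4: Conclusion.}
    By \eqref{eq:fejer},
    \begin{align*}
        \sum_\lambda F_Z(\lambda)|\mu(\varphi_\lambda)|^2
        &\ge(1-o(1))\frac{\kappa_Z}n\prod_j2L(\beta_j-\alpha_j-3\zeta)\\
        &=(1-o(1))\frac{m^2}n\cdot\frac{|Z|}{|\Sigma|^2}\prod_j\Big(1-\frac{3\zeta}{\beta_j-\alpha_j}\Big).
    \end{align*}
    The term $\lambda=0$ is $F_Z(0)\lesssim\kappa_ZR^{-\sum_j\alpha_j}$.
    This is $o(m^2/n)$, because $\sum_j\alpha_j>1$ and $n\le R^{1+o(1)}$.
    We sum over the cells and use Step~3 and \eqref{eq:representation}.
    All estimates are uniform in $\mu$.
    Letting $R\to\infty$, then $\zeta\to0$, and then $\theta\to0$ proves \eqref{eq:hs}.

    Finally, let $n=\mathcal N(\Gamma_R,\varepsilon)$ points satisfy \eqref{eq:mz}.
    By \eqref{eq:bss} we have $n\le R^{1+o(1)}$ and the upper bound in \eqref{eq:limit}.
    The eigenvalues of $\bm M$ lie in $[1-\varepsilon,1+\varepsilon]$, and their mean is $t=\sum_iw_i$.
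    Their variance is thus at most $\varepsilon^2-(1-t)^2\le t^2\varepsilon^2/(1-\varepsilon^2)$, which is the Kantorovich bound used in \cite{Bartel26}.
    Applying \eqref{eq:hs} to the weights $w_i/t$ gives
    \begin{equation*}
        (1-o(1))\frac{m^2}n\le\|t^{-1}\bm M-\Id\|_{\HS}^2\le\frac{m\varepsilon^2}{1-\varepsilon^2},
    \end{equation*}
    and \eqref{eq:limit} follows.
\end{proof}

\section{The exact endpoint in three variables}\label{sec:exact}

The classical Fibonacci lattice integrates a bivariate hyperbolic cross of radius $R$ exactly with $O(R)$ points, see e.g., \cite{DTU18}.
We need a variant whose generator is a cube root of unity, so that it serves three pairs of variables at once.

\begin{lemma}\label{lem:eisenstein}
    Let $F_t$ be the Fibonacci numbers, $t\ge3$, and $q=F_{t+1}^2-F_{t+1}F_t+F_t^2$.
    There is an integer $a$ with $a^3\equiv1\pmod q$ such that
    \begin{equation*}
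        (1+|k|)(1+|l|)\gtrsim q
    \end{equation*}
    for all $(k,l)\in\mathbb Z^2\setminus\{0\}$ with $k+al\equiv0\pmod q$.
\end{lemma}

\begin{proof}
    Let $\omega=\mathrm e^{2\pi\mathrm i/3}$ and $z=F_{t+1}+F_t\omega$.
    The ring $\mathbb Z[\omega]/(z)$ has $|z|^2=q\asymp F_t^2$ elements.
    Since $F_t$ is coprime to $q$, the class of $\omega$ contains an integer $a$.
    Hence the ring is $\mathbb Z/q\mathbb Z$, and $a^3\equiv1\pmod q$.

    The congruence $k+al\equiv0$ means that $k+l\omega=z(x+y\omega)$ with integers $x,y$, that is,
    \begin{equation*}
        k=F_{t+1}x-F_ty,\qquad l=F_tx+F_{t-1}y .
    \end{equation*}
    Let $h=\max\{|x|,|y|\}\ge1$.
    Then $\max\{|k|,|l|\}\asymp|k+l\omega|\asymp F_th$.
    It remains to show that $1+|k|$ and $1+|l|$ are both $\gtrsim F_t/h$.
    This is clear for $h>F_t$.
    For $h\le F_t$ we use the golden ratio $\phi$ and $F_{t+1}=\phi F_t+O(1/F_t)$ to write
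    \begin{equation*}
        k=F_t(\phi x-y)+O(1),\qquad l=F_{t-1}(\phi x+y)+O(1).
    \end{equation*}
    As $\phi$ is a quadratic irrational, $|\phi x\pm y|\gtrsim1/h$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
    The lower bound follows from Proposition~\ref{prop:lowersets}, with $k$ and $l$ on two different axes.
    For the upper bound we choose $q\asymp R$ in Lemma~\ref{lem:eisenstein} such that $q>2R$ and the products in the lemma exceed $4R$.
    Let $\mu$ be the uniform probability measure on the $q^2$ points
    \begin{equation*}
        \big\{x/q:x\in\{0,\dots,q-1\}^3,\ x_1+ax_2+a^2x_3\equiv0\pmod q\big\}.
    \end{equation*}
    Then $\mu(\varphi_\lambda)=0$ unless $\lambda$ is congruent modulo $q$ to a multiple of $(1,a,a^2)$.
    In that case
    \begin{equation}\label{eq:cyclic}
        \lambda_2\equiv a\lambda_1,\qquad\lambda_3\equiv a\lambda_2,\qquad\lambda_1\equiv a\lambda_3\pmod q .
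    \end{equation}    Suppose that $\lambda=k-l$ with $k,l\in\Gamma_R$ satisfies \eqref{eq:cyclic}.
    One of the vectors $k,l$ has the larger modulus in at least two coordinates $i\ne j$.
    Therefore $(1+|\lambda_i|)(1+|\lambda_j|)\le4R$.
    One of the congruences \eqref{eq:cyclic} relates these two coordinates, so Lemma~\ref{lem:eisenstein} gives $\lambda_i=\lambda_j=0$.
    The third coordinate is then divisible by $q$ and has modulus at most $2R<q$.
    Thus $\lambda=0$, and we have shown $\bm M=\Id$.
\end{proof}

\section{Hyperinterpolation and the cost of least-squares approximation}\label{sec:approx}

For $s>1/2$, the Sobolev space of mixed smoothness on the torus has the norm
\begin{equation*}
    \|f\|_s^2=\sum_{k\in\mathbb Z^d}v(k)^{2s}|\hat f(k)|^2 .
\end{equation*}
Given any finite set $Q\subset\mathbb Z^d$ and a finitely supported positive measure $\mu$, we define
\begin{equation*}
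    S_1f=\sum_{k\in Q}\mu(f\overline{\varphi_k})\varphi_k,
    \qquad
    S_{r+1}f=S_rf+S_1(f-S_rf).
\end{equation*}
The operator $S_1$ is hyperinterpolation, without any exactness assumption on $\mu$.
The operator $S_r$ performs $r$ Landweber steps for the weighted least-squares problem, at the cost of $2r-1$ multiplications with the Fourier matrix or its adjoint.
A constant step size can be absorbed into the weights.
Let
\begin{equation*}
    e_{n,r}\coloneqq\inf_{Q,\mu}\,\sup_{\|f\|_s\le1}\|f-S_rf\|_{L_2},
\end{equation*}
where $\mu$ has at most $n$ atoms.
In this section constants may also depend on $s$ and $r$.

\begin{theorem}\label{thm:rate}
    Let $d\ge2$, $s>1/2$, $r\in\mathbb N$, and $\gamma=s(2s+r)/(4s+r)$.
    For $n\ge2$,
    \begin{equation*}
        n^{-\gamma}\lesssim e_{n,r}\lesssim\Big(\frac n{(\log n)^{d-1}}\Big)^{-\gamma}.
    \end{equation*}
\end{theorem}

\begin{proof}
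    \emph{Lower bound.}
    Let $\delta>0$ be the worst-case error for some $Q$ and $\mu$.
    We may assume $\delta\le2^{-r}$.
    Let $R$ be the largest integer with $R^{-s}>\delta$, so that $R\asymp\delta^{-1/s}$.
    Testing with $v(k)^{-s}\varphi_k$ shows that $\Gamma_R\subseteq Q$.
    On $\mathcal P(Q)$, the operator $\Id-S_r$ has the matrix $(\Id-\bm M)^r$.
    Since $\bm M$ is Hermitian, Jensen's inequality gives
    \begin{equation}\label{eq:columns}
        \sum_{k\in Q}|\Delta(\varphi_l\overline{\varphi_k})|^2
        \le\|\varphi_l-S_r\varphi_l\|_{L_2}^{2/r}
        \le\big(\delta v(l)^s\big)^{2/r}
        \quad\text{for }l\in Q.
    \end{equation}
    The case $l=0$ shows that $\mu(1)\ge1/2$.

    Put $b=\lceil C_0n/R\rceil$.
    If $b>R$, then $R\lesssim\sqrt n$ and $\delta\gtrsim n^{-s/2}\ge n^{-\gamma}$.
    Otherwise we sum \eqref{eq:columns} over $l=(0,l_2,0,\dots,0)$ with $|l_2|<b$ and keep only the terms with $k$ on the first axis.
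    Together with Lemma~\ref{lem:rank} this gives
    \begin{equation*}
        1\lesssim\mathcal E\big((R-1,b-1,0,\dots,0)\big)\lesssim b\,(\delta b^s)^{2/r},
    \end{equation*}
    so $\delta\gtrsim b^{-s-r/2}$.
    If $b=1$, we are done.
    Otherwise $b\lesssim n\delta^{1/s}$, and solving for $\delta$ yields $\delta\gtrsim n^{-\gamma}$.

    \emph{Upper bound.}
    Let $R\ge3$, $b=R^{2s/(2s+r)}\le R$, and $Q=\Gamma_R$.
    We apply Proposition~\ref{prop:constrained} with
    \begin{equation*}
        a_k=\alpha_k\varphi_k,\qquad
        \alpha_k=\min\{1,(R/v(k))^s\}\quad(k\in\mathbb Z^d),\qquad
        W=\mathcal P(\Gamma_{Rb}).
    \end{equation*}
    Since $s>1/2$, we have $\tau\lesssim R(\log R)^{d-1}$.
    We obtain a measure with $O(Rb(\log R)^{d-1})$ atoms for which the matrix in the proposition has norm at most $b^{-1/2}$.
    Let $P$ be the orthogonal projection onto $\mathcal P(Q)$ and $E=S_1-P$.
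    Then
    \begin{equation*}
        \|Eg\|_{L_2}^2\le\frac1b\sum_l\alpha_l^{-2}|\hat g(l)|^2 .
    \end{equation*}
    Moreover, $E$ vanishes on $\mathcal P(\Gamma_b)$, because $\Gamma_b-\Gamma_R\subseteq\Gamma_{Rb}$.
    For $\|f\|_s\le1$ it follows that
    \begin{equation*}
        \|EPf\|_{L_2}\le b^{-s-1/2},
        \qquad
        \|E(f-Pf)\|_{L_2}\le R^{-s},
        \qquad
        \|EP\|\le b^{-1/2}.
    \end{equation*}
    The errors $g_i=Pf-S_if$, with $g_0=Pf$, satisfy $g_{i+1}=-Eg_i-E(f-Pf)$.
    Hence
    \begin{equation*}
        \|f-S_rf\|_{L_2}\le R^{-s}+\|g_r\|_{L_2}\le(r+1)R^{-s}+b^{-s-r/2}=(r+2)(Rb)^{-\gamma}.
    \end{equation*}
    For large $n$ we choose $R$ such that $Rb$ is a small multiple of $n/(\log n)^{d-1}$.
    For bounded $n$ the estimate $e_{n,r}\le1$ suffices.
\end{proof}

\begin{remark}[Randomized rules]
    Let $r=1$, let $Q$ be fixed, and let $\mu$ be a random probability measure with at most $n$ atoms.
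    Put $\delta^2=\sup_{\|f\|_s\le1}\mathbb E\|f-S_1f\|_{L_2}^2$.
    Then \eqref{eq:columns} holds in expectation, and Lemma~\ref{lem:rank} holds for every realization.
    The same proof gives $\delta\gtrsim n^{-s(2s+1)/(4s+1)}$.
    The exponent in \cite{CGK24} is therefore optimal in this class of algorithms.
\end{remark}

The exact least-squares solution attains the error $(n/(\log n)^{d-1})^{-s}$ for suitable points and weights \cite{DKU23}.
By Theorem~\ref{thm:rate}, stopping the Landweber iteration after a fixed number $r$ of steps lowers the best possible exponent by exactly $2s^2/(4s+r)$.
The lower bound is specific to this stationary iteration and makes no claim about Krylov methods such as LSQR.

\end{document}
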